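# Plateaus and spurious identification in the partly linear model under monotonicity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study isotonic and monotone B-spline likelihood inference for $\beta$ in the model $Y=X^T\beta+\psi(Z)+\varepsilon$, with Gaussian errors and bounded covariates, when $\psi$ is not strictly increasing or the efficient information degenerates.

For every monotone $\psi$, and $E(X\mid Z)$ of bounded variation, we find the local limit of the profile likelihood. With nonsingular information, the usual efficient expansion of the estimator holds if and only if $E(X\mid Z)$ is constant on each plateau of $\psi$.

For smooth $E(X\mid Z)$ and smooth $\psi$ with positive slope, we show that the constraint adds a deterministic term of order $n^{1/3}$ to the profile log-likelihood. Unless its gradient vanishes at the true value, the estimator is consistent exactly when the total information is of larger order than $n^{1/3}$, and Wilks' theorem holds exactly when it is of larger order than $n^{2/3}$. If $X$ is a function of $Z$ and the identified set is bounded, likelihood confidence regions collapse to one explicit point of that set. When this point is interior, the estimator is asymptotically normal about it at rate $n^{1/6}$, and the likelihood ratio there converges to a universal multiple of a chi-square variable. The spline results require stated growth conditions on the number of knots.

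*AMS subject classifications:* 62G08, 62G20

*Keywords:* Greatest convex minorant; Monotone B-splines; Profile likelihood; Weak identification; Wilks' theorem

## 1. Introduction

This paper concerns likelihood inference for $\beta_0\in\mathbb R^d$ in the model

$$Y=X^T\beta_0+\psi_0(Z)+\varepsilon, \tag{1}$$

where $\psi_0$ is an unknown nondecreasing function on $[0,1]$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$. We write $h(z)=E(X\mid Z=z)$.

Huang [10] proved that the isotonic maximum likelihood estimator of $\beta_0$ is efficient. Lu [15] proved efficiency for monotone B-splines, along with a chi-square limit for the likelihood ratio and consistency of the observed profile information. Cheng [6] and Lang et al. [14] treated additive versions. Together with the general theory of Murphy and van der Vaart [16], these results suggest that the monotone profile likelihood can be read as an ordinary likelihood.

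Two assumptions support this conclusion. One is that $\psi_0$ increases strictly, or that $h$ is a regular function of $\psi_0$. The other is that $E\operatorname{Var}(X\mid Z)$ is fixed and nonsingular. Both are doubtful in the applications that motivate the model. Dose–response curves have thresholds, and covariates in air pollution studies can be nearly functions of one another [18]. We determine what the likelihood does when these assumptions are dropped.

Theorem 1 covers every monotone $\psi_0$, for $h$ of bounded variation. With nonsingular information it gives a necessary and sufficient condition for the efficient expansion. It also shows that a plateau can bring the size of the likelihood ratio test arbitrarily close to one, and can give root-$n$ estimation at zero efficient information.

Our main finding, Theorems 2 and 3, concerns smooth $h$ and smooth $\psi_0$ with positive slope. If $p$ is the density of $Z$, the profile log-likelihood at $\beta_0+t$ contains a term proportional to

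$$n^{1/3}\int_0^1\{\psi_0'(z)-t^Th'(z)\}^{2/3}p(z)^{1/3}\,dz. \tag{2}$$

It arises because a steeper monotone function leaves the fit more room to follow the noise. The term is negligible at fixed nonsingular information, but it takes over when information is weak. Even when a compact set of values of $\beta$ with nonempty interior gives the same distribution for the data, the likelihood selects one of them and rejects all the others. We call this *spurious identification*. For splines we prove it when the number of knots is of larger order than $n^{1/3}\log n$ and of smaller order than $n/\log n$. This includes the choice $n^{2/5}$ tried in [15].

Several earlier ideas are used or echoed here. Finite-dimensional nuisance parameters on a boundary are known to alter likelihood ratio limits [1,21]. Non-Gaussian limits on flat regions were found by Jankowski [11] for linear functionals of the Grenander estimator, and by Beare and Fang [4] for concave majorants. The convergence of minorants in our proof of Theorem 1 is a version of the latter result. Durot and Tocquet [7] and Kulikov and Lopuhaä [13] proved central limit theorems for the distance between a cumulative process and its majorant, and our localization follows that literature, which goes back to Groeneboom [8]. Rice [19] found a bias in partial smoothing splines that is caused by the roughness penalty. Chen et al. [5] gave conditions under which likelihood contours are valid confidence sets under partial identification. To our knowledge, the selection of a point by (2), the limit theory around that point and the two information thresholds are new, as is the characterization in Theorem 1.

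Section 2 defines the estimators and derives a formula for the profile score. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Method

Order an i.i.d. sample from (1) so that $Z_1<\dots<Z_n$. We identify a function of $Z$ with its vector of values, and use the Euclidean norm and inner product on $\mathbb R^n$. Let $K$ be the cone of nondecreasing vectors.

The fitting cone $K_n$ is one of the following.

- In the *isotonic case* [10], $K_n=K$.
- In the *spline case* [15], $K_n$ consists of the splines of fixed order $l\ge2$, on $k=k_n$ knot intervals, with nondecreasing B-spline coefficients.

We impose no further bounds on the parameters. Put

$$pl_n(b)=-\tfrac12\min_{\theta\in K_n}\|Y-Xb-\theta\|^2,\qquad \mathrm{lrt}_n(b)=\frac{2}{\sigma^2}\{\max pl_n-pl_n(b)\}.$$

The function $pl_n$ is concave and continuously differentiable. Its maximum is attained because $K_n$ is polyhedral, and $\hat\beta_n$ denotes any maximizer. A *likelihood region* is a set $\{b:\mathrm{lrt}_n(b)\le\chi\}$ with fixed $\chi>0$. We treat $\sigma$ as known. A consistent estimate can be substituted in all limit statements.

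Let $r$ be the residual vector from projecting $y=Y-X(\beta_0+t)$ on $K_n$, and let $R_j=r_1+\dots+r_j$. Since $K_n$ contains all constants, $R_n=0$. Summation by parts gives the profile score

$$S_n(t):=\nabla pl_n(\beta_0+t)=\sum_{i=1}^n\{X_i-h(Z_i)\}r_i-\sum_{j=1}^{n-1}\{h(Z_{j+1})-h(Z_j)\}R_j. \tag{3}$$

The *gap* of a continuous function on an interval is the function minus its greatest convex minorant. In the isotonic case $R$ is the gap $D$ of the cumulative sum diagram of $y$. The regular theory discards the second sum in (3). That sum is the subject of this paper.

## 3. Asymptotic results

The following conditions are assumed in all limit statements.

**(A1)** $Z$ has a density $p$ on $[0,1]$ that is bounded away from zero and infinity, and $\psi_0:[0,1]\to\mathbb R$ is nondecreasing.

**(A2)** $X=h(Z)+\tau_nV$, where $0\le\tau_n\le1$ and $h$ has bounded variation. The law of $(Z,V)$ is fixed, $V$ is bounded, and $E(V\mid Z)=0$. We put $\Sigma=EVV^T$.

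**(A3)** In the spline case, the interior knots are simple and the mesh ratio is bounded. Moreover $k/\log n\to\infty$, $k\log n/n\to0$ and $\sqrt n\,\omega_{\psi_0}(1/k)/k\to0$, where $\omega_m(\delta)=\sup_{|z-z'|\le\delta}|m(z)-m(z')|$.

**Remark 1.** With $\tau_n=1$, (A2) describes every bounded covariate whose conditional mean has bounded variation. In general the total efficient information is $n\tau_n^2\Sigma/\sigma^2$. The last requirement in (A3) holds for Lipschitz $\psi_0$ if $k/n^{1/4}\to\infty$, and for every $\psi_0$ if $k/\sqrt n\to\infty$.

Let $F$ be the distribution function of $Z$. Put $\Psi=\psi_0\circ F^{-1}$ and $H=h\circ F^{-1}$, with $H$ taken right-continuous.

### 3.1. An arbitrary monotone component

A *plateau* is a maximal open subinterval of $(0,1)$ on which $\Psi$ is constant. Let $W$ be a standard Brownian motion and let $N\sim N(0,\sigma^2\Sigma)$ be independent of it. On each plateau, let $\Delta_t$ be the gap of

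$$u\mapsto\sigma W(u)-t^T\int_0^uH,$$

computed on the closure of that plateau. Set $\Delta_t=0$ elsewhere. Define

$$s(t)=N-\Sigma t-\int_0^1\Delta_t\,dH,\qquad \mathbb L(t)=\int_0^1t^Ts(xt)\,dx,$$

$$q(v)=v^T\Sigma v+\sum_{\text{plateaus }I}\ \inf_{g\text{ nondecreasing}}\int_I(v^TH+g)^2 .$$

Finally, let $N_n=n^{-1/2}\sum_iV_i\varepsilon_i$.

**Theorem 1 (Plateaus).** *Assume (A1)–(A3) with $\tau_n=1$. The matrix $\Sigma$ may be singular or zero.*

*(a) The process $pl_n(\beta_0+t/\sqrt n)-pl_n(\beta_0)$ converges in distribution to $\mathbb L(t)$, uniformly on compact sets.*

*(b) If $q(v)>0$ for all $v\ne0$, then $\mathbb L$ has almost surely a unique maximizer, and*

$$\sqrt n(\hat\beta_n-\beta_0)\Rightarrow\arg\max\mathbb L,\qquad \mathrm{lrt}_n(\beta_0)\Rightarrow2\sigma^{-2}\max\mathbb L.$$

*Otherwise, the supremum of $\sqrt n\,|b-\beta_0|$ over any likelihood region tends to infinity in probability.*

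*(c) Let $\Sigma$ be nonsingular. Then $\sqrt n(\hat\beta_n-\beta_0)=\Sigma^{-1}N_n+o_p(1)$ if and only if $H$ is constant on every plateau. In that case $\mathrm{lrt}_n(\beta_0)\Rightarrow\chi^2_d$.*

*(d) Let $d=1$ and $\Sigma>0$. Suppose that $h$ has a continuous positive derivative and that there is a plateau. If $V$ is replaced by $\tau V$, the limit of $\mathrm{lrt}_n(\beta_0)$ in (b) tends to infinity in probability as $\tau\downarrow0$.*

### 3.2. Weak and zero information

We now add two conditions.

**(B1)** The functions $p$, $\psi_0'$ and $h'$ are Lipschitz, $\psi_0'>0$ on $[0,1]$, $\Sigma$ is nonsingular, and $v^Th$ is nonconstant for every $v\neq0$.

**(B2)** In the spline case, $k/(n^{1/3}\log n)\to\infty$.

Zero information corresponds to $\tau_n=0$. Put

$$m_t=\Psi-t^TH,\qquad T=\{t:m_t'\ge0\text{ on }[0,1]\}.$$

When $\tau_n=0$, the set $\beta_0+T$ is the identified set. The interior $T^\circ=\{t:\min m_t'>0\}$ contains $0$. The set $T$ is bounded exactly when no $v^Th$ with $v\ne0$ is monotone.

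Let $W$ now be two-sided, and let $\zeta_a$ be the gap of $W(x)+ax^2/2$ on $\mathbb R$. This process is stationary. Define the universal constants

$$\kappa_1=E\zeta_1(0),\qquad \kappa_2=\int_{\mathbb R}\operatorname{Cov}\{\zeta_1(0),\zeta_1(x)\}\,dx,\qquad \varrho=\frac{3\kappa_2}{\kappa_1}.$$

Lemma 4 shows that $0<\varrho\le\tfrac12$. For $t\in T$ and $t\in T^\circ$, respectively, put

$$\Lambda(t)=\tfrac32\kappa_1\sigma^{4/3}\int_0^1(m_t')^{2/3},\qquad M(t)=-\nabla^2\Lambda(t)=\tfrac13\kappa_1\sigma^{4/3}\int_0^1\frac{H'H'^T}{(m_t')^{4/3}}.$$

A change of variable turns $n^{1/3}\Lambda(t)$ into a multiple of (2). The function $\Lambda_c(t)=\Lambda(t)-\frac c2t^T\Sigma t$ is strictly concave on $T$. It has a unique maximizer $t(c)$ if $c>0$, or if $c=0$ and $T$ is bounded.

**Theorem 2 (Spurious identification).** *Assume (A1)–(A3), (B1) and (B2). Let $n^{2/3}\tau_n^2\to c\in[0,\infty)$, and let $T$ be bounded if $c=0$. Then, in probability,*

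$$\hat\beta_n\to\beta_0+t(c),\qquad n^{-1/3}\,\mathrm{lrt}_n(\beta_0)\to2\sigma^{-2}\{\Lambda_c(t(c))-\Lambda(0)\},$$

*and every likelihood region shrinks to the point $\beta_0+t(c)$. This point differs from $\beta_0$ if and only if $\nabla\Lambda(0)\ne0$.*

The next result gives one approximation for all strengths of information. Put $\nu_n^2=n\tau_n^2+n^{1/3}$.

**Theorem 3 (Limit distribution).** *Assume (A1)–(A3), (B1) and (B2), and in the spline case also $n\log n/k=o(\nu_n^2)$. Suppose that $t_n=t(n^{2/3}\tau_n^2)$ is defined and stays in a compact subset of $T^\circ$. Put $\beta_n=\beta_0+t_n$ and*

$$A_n=n\tau_n^2\Sigma+n^{1/3}M(t_n),\qquad B_n=n\tau_n^2\Sigma+\varrho\,n^{1/3}M(t_n).$$

*There are vectors $\xi_n$ with $B_n^{-1/2}\xi_n\Rightarrow N(0,\sigma^2I_d)$ such that, uniformly for $\nu_n|x|$ bounded,*

$$pl_n(\beta_n+x)-pl_n(\beta_n)=x^T\xi_n-\tfrac12x^TA_nx+o_p(1), \tag{4}$$

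*and $\hat\beta_n-\beta_n=A_n^{-1}\xi_n+o_p(\nu_n^{-1})$.*

*In particular, if $\tau_n=0$ and $\beta^*=\beta_0+t(0)$, then under these assumptions*

$$n^{1/6}(\hat\beta_n-\beta^*)\Rightarrow N\{0,\varrho\sigma^2M(t(0))^{-1}\},\qquad \mathrm{lrt}_n(\beta^*)\Rightarrow\varrho\,\chi^2_d.$$

By (4), the profile likelihood looks regular even when $\beta_0$ is not identified. It is locally quadratic, and the standard errors obtained from its curvature tend to zero.

**Corollary 1 (Two thresholds).** *Assume (A1)–(A3), (B1), (B2) and $g:=\nabla\Lambda(0)\ne0$.*

*(a) $\hat\beta_n$ is consistent if and only if $n\tau_n^2/n^{1/3}\to\infty$.*

*(b) $\mathrm{lrt}_n(\beta_0)\Rightarrow\chi_d^2$ if and only if $n\tau_n^2/n^{2/3}\to\infty$. If this ratio tends to $\gamma\in(0,\infty)$, the limit is noncentral $\chi^2_d$ with parameter $g^T\Sigma^{-1}g/(\gamma\sigma^2)$. If it tends to zero, then $\mathrm{lrt}_n(\beta_0)\to\infty$ in probability.*

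Here $g=-\kappa_1\sigma^{4/3}\int H'(\Psi')^{-1/3}$. It is nonzero, for instance, whenever one component of $h$ is monotone.

These thresholds are a defect of the likelihood method, since valid inference is possible with far less information. To show this, let $d=1$ and divide the sample into consecutive blocks with sizes between $\lfloor n^{1/4}\rfloor$ and twice that number. Let $w_\pm$ be the residual vector from isotonic regression of $\pm X$ within each block. With $z$ the upper $\alpha/2$ normal quantile, put

$$\mathcal I_n=\left[\frac{\langle w_+,Y\rangle}{\|w_+\|^2}-\frac{z\sigma}{\|w_+\|},\ \ -\frac{\langle w_-,Y\rangle}{\|w_-\|^2}+\frac{z\sigma}{\|w_-\|}\right].$$

An endpoint is infinite if its vector vanishes. The use of contrasts with one-signed bias is an established idea; see [2,3,9].

**Proposition 1.** *For every $n$, every design and every nondecreasing $\psi_0$, the interval $\mathcal I_n$ has coverage at least $1-\alpha$. If (A1) and (A2) hold, $\psi_0$ and $h$ are Lipschitz, $\Sigma>0$ and $n\tau_n^2\to\infty$, its endpoints are*

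$$\beta_0+\frac{\Sigma^{-1}N_n\mp z\sigma\Sigma^{-1/2}+o_p(1)}{\tau_n\sqrt n}.$$

## 4. Examples

Let $Z$ be uniform on $[0,1]$.

### 4.1. A threshold response

Take $\psi_0(z)=(z-\frac12)_+^2$ and $X=Z+\tau V$, where $V$ is an independent random sign. Theorem 1(d) applies to the isotonic fit and to cubic splines with about $n^{1/3}$ or $n^{2/5}$ knots. For a sufficiently small fixed $\tau$, the asymptotic size of the nominal 5% test exceeds any given number below one.

Keep the same $\psi_0$ but take $X=\sin(4\pi Z)$. The efficient information is zero. However, $h$ is not monotone on the plateau $(0,\frac12)$, so $q(\pm1)>0$ and $\hat\beta_n$ is root-$n$ consistent.

### 4.2. A spurious effect

Take $\beta_0=0$, $X=(Z-\frac12)^2$ and $\psi_0(z)=z+\frac12(z-\frac12)^2$. Every $\beta\in[-\frac12,\frac32]$ is compatible with the law of the data. Since $m_t'(z)=1+(\frac12-t)(2z-1)$, symmetry gives $\beta^*=\frac12$. For the isotonic fit,

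$$n^{1/6}(\hat\beta_n-\tfrac12)\Rightarrow N(0,\,9\varrho\sigma^{2/3}/\kappa_1).$$

The true hypothesis of no effect is rejected with probability tending to one. Because $\varrho\le\frac12$, the nominal 95% likelihood interval covers the value $\frac12$ with limiting probability above $0.99$.

## 5. Final remarks and future problems

Under the conditions above, a monotone profile likelihood departs from an ordinary likelihood through the integral of the gap against $dh$. The gap has order $\sqrt n$ on a plateau and order $n^{1/3}$ on a slope. In the second case its mean depends on $\beta$ and acts as a penalty that the analyst never specified.

Three matters remain open. Theorems 2 and 3 do not cover splines with $k=O(n^{1/3}\log n)$, where we expect the penalty to depend on the knots. When $t(c)$ lies on the boundary of $T$, we have identified the limit of the estimator but not its fluctuations. Finally, we have bounded $\varrho$ but have not found its value.

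## Appendix

Constants $C$ and $c_0$ are positive and may change from line to line. Cumulative sums are interpolated linearly. Put $U_i=F(Z_i)$, $U_0=0$ and $U_{n+1}=1$. By exponential inequalities and a union bound, the following hold with probability tending to one, for all index intervals $I$ and all $i<j$:

$$\Big|\sum_{I}\varepsilon_i\Big|+\Big|\sum_IV_i\Big|\le C\sqrt{|I|\log n}, \tag{A.1}$$

$$\Big|U_j-U_i-\frac{j-i}n\Big|\le\frac Cn\big\{\sqrt{(j-i)\log n}+\log n\big\}. \tag{A.2}$$

Pathwise bounds below are on this event and for large $n$.

We will construct the errors from a Brownian motion that is independent of the design. Conditionally on this motion and the $Z_i$, Lindeberg's theorem gives $N_n\Rightarrow N(0,\sigma^2\Sigma)$ in probability. Thus $N_n$ is asymptotically independent of the Brownian motion.

The gap is unchanged by adding an affine function. It does not increase when a convex function is added or the interval is reduced. It is 2-Lipschitz in the supremum norm.

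We also use the following *concavity principle* [20, Theorems 7.17 and 7.33]. Let finite concave functions converge on a dense subset of $\mathbb R^d$ to an upper semicontinuous concave $f:\mathbb R^d\to[-\infty,\infty)$. Suppose that $f$ is finite on some open set and has bounded upper level sets. Then the maxima converge, and points that maximize up to $o(1)$ approach $\arg\max f$. Also, pointwise convergence of concave functions to a finite limit on an open convex set is locally uniform. These facts apply to random functions through subsequences or almost sure representations.

### A.1. Two lemmas on the fit

Let $\Gamma$ be the cumulative sum diagram of $y\in\mathbb R^n$, let $G$ be its greatest convex minorant, and let $D=\Gamma-G$. For a sufficiently large constant $C_1$, let $\eta$ be the smallest number such that $\Gamma$ is within $\eta$ of an affine function on every interval of length at most $C_1n/k$.

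**Lemma 1.** *In the spline case, the cumulative residuals satisfy $\max_j|R_j-D_j|\le C\eta$.*

*Proof.* By the derivative formula for B-splines, the fit has the form

$$\hat\theta(z)=\gamma_0+\sum_j\gamma_j\int_0^zf_j,\qquad\gamma_j\ge0\quad(j\ge1).$$

Here $f_j$ is a B-spline of order $l-1$ normalized to be a density. Its support $J_j$ has length of order $1/k$, and $f_j\le(l-1)/|J_j|$.

Let $\pi_j$ be the image of $f_j(z)\,dz$ under $z\mapsto\#\{i:Z_i\le z\}$, and let $I_j$ be the convex hull of the image of $J_j$. By (A.2), the intervals $I_j$ have lengths of order $n/k$. They cover $[0,n]$. The optimality conditions are

$$\int R\,d\pi_j\ge0,\qquad\text{with equality if }\gamma_j>0.$$

The cumulative fit $\Theta=\Gamma-R$ is convex. If $x_j$ is the mean of $\pi_j$, Jensen's inequality gives

$$\Theta(x_j)\le\int\Theta\,d\pi_j\le\int\Gamma\,d\pi_j\le\Gamma(x_j)+2\eta.$$

Also $\Theta=\Gamma$ at $0$ and $n$. Adjacent points among $0$, $n$ and the $x_j$ are $O(n/k)$ apart, so convexity gives $\Theta\le\Gamma+4\eta$ everywhere. Hence $\Theta\le G+4\eta$.

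Now let $\gamma_j>0$, and choose an affine $\ell$ within $\eta$ of $\Gamma$ on $I_j$. The function $\phi=\ell+5\eta-\Theta$ is concave and nonnegative on $I_j$, and $\int\phi\,d\pi_j\le6\eta$. At least half of the mass of $f_j$ lies at distance $|J_j|/(4l)$ or more from the ends of $J_j$. By (A.2), half of the mass of $\pi_j$ therefore lies at distance $c_0|I_j|$ or more from the ends of $I_j$. At such points concavity gives $\phi\ge c_0\max\phi$. Thus $\max\phi\le C\eta$, and $G-\Theta\le\Gamma-\Theta\le C\eta$ on $I_j$.

Every kink of $\Theta$ belongs to some $I_j$ with $\gamma_j>0$. Between kinks, $G-\Theta$ is convex, and it vanishes at $0$ and $n$. So $G-\Theta\le C\eta$ everywhere. Since $R-D=G-\Theta$, the lemma follows. ∎

**Lemma 2.** *Let $m$ be a nondecreasing function of $z$ with bounded range. If $e$ is $\varepsilon$ or a coordinate of $V$, then for all $\theta\in K$,*

$$|\langle e,\theta-m\rangle|\le Cn^{1/6}\log n\,(\|\theta-m\|+n^{1/6}). \tag{A.3}$$

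*Let $\hat\theta$ be the projection on $K_n$ of $y=m+\varepsilon-Vv+f$, where $|v|$ and $\|f\|$ are bounded. In the spline case assume $\sqrt n\,\omega_m(1/k)/k=O(1)$. Then*

$$\sum_iV_i(\hat\theta_i-m_i)=o(\sqrt n). \tag{A.4}$$

*In the spline case, moreover,*

$$\max_j|R_j-D_j|\le C\{\sqrt{n\log n/k}+n\,\omega_m(1/k)/k\}. \tag{A.5}$$

*Proof.* Let $g$ be nonnegative and nonincreasing on an index interval, renumbered from one. Summation by parts and (A.1) give

$$|\langle e,g\rangle|\le C\sqrt{\log n}\sum_ig_i(\sqrt i-\sqrt{i-1})\le C\log n\,\|g\|.$$

Splitting into positive and negative parts extends this to all monotone $g$. If $g$ is monotone on each of $J$ intervals, the Cauchy–Schwarz inequality gives

$$|\langle e,g\rangle|\le C\sqrt J\log n\,\|g\|. \tag{A.6}$$

Choose a step vector $\bar m$ with $O(n^{1/3})$ pieces and $\|m-\bar m\|\le Cn^{1/6}$. Applying (A.6) to $\theta-\bar m$ and to $m-\bar m$ proves (A.3).

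Let $m^*$ be the projection of $m$ on $K_n$. In the isotonic case $m^*=m$. In the spline case, consider the spline whose coefficients are the values of $m$ at the knot averages. Its error at $z$ is at most the oscillation of $m$ within $C/k$ of $z$. Hence

$$\|m^*-m\|^2\le Cn\,\omega_m(1/k)/k=O(\sqrt n).$$

The least squares inequality

$$\|\hat\theta-m\|^2\le\|m^*-m\|^2+2\langle\varepsilon-Vv+f,\hat\theta-m^*\rangle$$

and (A.3) give $\|\hat\theta-m\|=O(n^{1/4})$. A second use of (A.3) bounds (A.4) by $Cn^{5/12}\log n$. Finally, (A.5) follows from Lemma 1, (A.1) and (A.2). ∎

### A.2. Proof of Theorem 1 (plateaus)

**Part (a).** Write $\varepsilon_i=\sigma\sqrt n\{W(i/n)-W((i-1)/n)\}$. Fix $t$ and let $y=\psi_0+\varepsilon-Xt/\sqrt n$. Then

$$n^{-1/2}\Gamma(nu)=\Phi_n(u)+g_n(u),$$

where $\Phi_n$ is the contribution of $\psi_0$ and is convex. Uniformly,

$$\Phi_n/\sqrt n\to\int_0^\cdot\Psi,\qquad g_n\to\sigma W-t^T\int_0^\cdot H.$$

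We claim that $n^{-1/2}D(nu_n)\to\Delta_t(u)$ whenever $u_n\to u$.

Choose an interval $[a_n,b_n]\ni u_n$ whose ends are contact points and on which the minorant is linear. Along a subsequence, $a_n\to a$ and $b_n\to b$. Since $\Phi_n+g_n$ lies above its chord, $\Phi_n$ is within $2\|g_n\|_\infty$ of its own chord. Dividing by $\sqrt n$ shows that $\Psi$ is constant on $(a,b)$.

Suppose that $u$ belongs to no plateau. Then $u\in\{a,b\}$. The gap at $u_n$ is at most the excess of $g_n$ over its chord, which tends to zero. The argument also shows that $u$ is a limit of contact points.

Suppose instead that $u$ belongs to a plateau $I$. The function $\Phi_n$ is affine on an interval converging to $I$, so the gap is at least the gap of $g_n$ on that interval. By the previous paragraph, there are contact points converging to both ends of $I$. Restricting to the interval between them leaves the gap unchanged, and removing $\Phi_n$ cannot decrease it. Both bounds converge to $\Delta_t(u)$.

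This proves the claim. It follows that $\Delta_t$ is continuous and that the convergence is uniform. By (A.5) and (A3), the same holds for $R$ in the spline case. Since $H$ has bounded variation, the second sum in (3), divided by $\sqrt n$, tends to $\int\Delta_t\,dH$. By (A.4),

$$s_n(t):=n^{-1/2}S_n(t/\sqrt n)=N_n-\Sigma t-\int\Delta_t\,dH+o_p(1).$$

The residual map is nonexpansive and $X$ is bounded, so the $s_n$ have a common Lipschitz constant. The convergence is therefore uniform on compact sets. Integration proves (a) and shows that $\mathbb L$ is concave with gradient $s$.

**Part (b).** As $x\to\infty$, $\Delta_{xv}/x$ tends uniformly to the gap of $-v^T\int_0^\cdot H$ on each plateau. The derivative of this gap is the residual from isotonic regression of $-v^TH$ on the plateau. Integration by parts gives

$$v^Ts(xv)/x\to-q(v). \tag{A.7}$$

If $q$ is positive away from zero, $\mathbb L$ therefore has bounded upper level sets.

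For uniqueness, note that the residual map of a convex projection satisfies $\langle y-\tilde y,r-\tilde r\rangle\ge\|r-\tilde r\|^2$. Apply the Cauchy–Schwarz inequality to the cumulative residuals and pass to the limit. This gives

$$(t_1-t_0)^T\{s(t_0)-s(t_1)\}\ge\|\Delta_{t_0}-\Delta_{t_1}\|_\infty^2$$

almost surely for all $t_0,t_1$. Suppose that both points maximize $\mathbb L$, and put $v=t_1-t_0$. Then $\Delta_{t_0}=\Delta_{t_1}$, and hence $\Sigma v=0$. On each component of $\{\Delta_{t_0}>0\}$ both minorants are linear, so $d(v^TH)=0$ there.

For any $t$, a zero $u$ of $\Delta_t$ inside a plateau satisfies

$$\liminf_{x\downarrow0}\{W(u+x)-W(u)\}/x>-\infty.$$

For fixed $u$ this event has probability zero. By Fubini's theorem, the set of all such $u$ is almost surely null for the variation measure of $H$. Thus $v^TH$ is constant on every plateau. It follows that $q(v)=0$, so $v=0$. The concavity principle now gives the two limits.

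If $q(v)=0$ for a unit vector $v$, then $\Sigma v=0$, $v^TN=0$ and $d(v^TH)\le0$ on the plateaus. Hence $v^Ts(t)\ge0$ for all $t$. Fix $x>0$. On the event $\sqrt n|\hat\beta_n-\beta_0|\le x$, part (a) shows that $\hat\beta_n+3xv/\sqrt n$ belongs to the likelihood region, apart from an event of vanishing probability. This proves the second assertion.

**Part (c).** If $H$ is constant on every plateau, then $\int\Delta_t\,dH=0$. The local likelihood is $t^TN_n-\frac12t^T\Sigma t+o_p(1)$, and both conclusions follow.

Conversely, the stated expansion forces $s(\Sigma^{-1}N)=0$ almost surely. The vector $N$ has a positive density and is independent of $W$. By continuity, almost surely $\int\Delta_t\,dH=0$ for every $t$. Then (A.7) gives $q(v)=v^T\Sigma v$ for all $v$. So both $v^TH$ and $-v^TH$ are nondecreasing on each plateau.

**Part (d).** The limit process is $\tau Nt-\frac12\tau^2\Sigma t^2+\mathbb L_0(t)$, where $\mathbb L_0$ is the limit for $V=0$. It suffices to show that $\sup\mathbb L_0=\infty$ almost surely.

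Let $g\in C^1[0,1]$. For large $x$, the function $xH+g$ is nondecreasing. In the isotonic problem with $V=0$, add $(xH+g)/\sqrt n$ to the fit at $t=0$ and use the result as a candidate at $t=-x$. In the limit,

$$\mathbb L_0(-x)\ge-\int\Delta_0\,g'-\tfrac12\int g^2.$$

If the right side were bounded over $g$, then $\Delta_0$ would have a weak derivative in $L_2$. This is impossible, because on a plateau $\Delta_0$ is $\sigma W$ minus a convex function. ∎

### A.3. The stationary gap process

Let $\zeta_a^w(s)$ be the gap at $s$ computed on $[s-w,s+w]$ only.

**Lemma 3.** *Fix $a_0>0$. There is a stationary process $\lambda(s)$ with $P\{\lambda(s)>w\}\le Ce^{-c_0w^3}$ such that, for all $a,a'\ge a_0$,*

$$\zeta_a(s)\le C\lambda(s)^2,\qquad|\zeta_a(s)-\zeta_{a'}(s)|\le|a-a'|\lambda(s)^2,$$

*and $\zeta_a^w(s)=\zeta_a(s)$ if $\lambda(s)\le w$. Consequently,*

$$|\operatorname{Cov}\{\zeta_a(s),\zeta_{a'}(s')\}|\le Ce^{-c_0|s-s'|^3}.$$

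*The mean of $\zeta_a$ is $\kappa_1a^{-1/3}$, and the integral of its covariance function is $\kappa_2a^{-4/3}$.*

*Proof.* Let $\lambda(s)$ be the largest $\lambda$ for which the oscillation of $W$ on $[s-\lambda,s+\lambda]$ is at least $a_0\lambda^2/8$. The reflection principle and a union bound over dyadic values of $\lambda$ give the tail bound.

On a linear piece of the minorant of length $\lambda$, the path lies above its chord. Evaluation at the midpoint shows that $W$ oscillates by at least $a\lambda^2/8$ on the piece. So the piece containing $s$ has length at most $\lambda(s)$. The gap at $s$ is at most the oscillation of $W$ on that piece, and it can be computed on any window containing the piece. Writing the parabola as $a(x-s)^2/2$ gives the bound in $|a-a'|$.

Gaps computed on disjoint windows are independent, which gives the covariance bound. Finally, by Brownian scaling, $\zeta_a(\cdot)$ has the law of $a^{-1/3}\zeta_1(a^{2/3}\,\cdot)$. ∎

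**Lemma 4.** $0<\varrho\le\frac12$.

*Proof.* Put $\mathcal A_\ell=\int_0^\ell\zeta_1$. By Lemma 3, $\operatorname{Var}\mathcal A_\ell/\ell\to\kappa_2$. As in A.2, $\zeta_1(0)>0$ almost surely, so $\kappa_1>0$.

*Lower bound.* Choose $\delta>0$ so that $[0,\delta]$ contains no contact point with positive probability. Call $j$ *free* if $I_j=[j\delta,(j+1)\delta]$ contains no contact point. Let $\mathcal N_j$ be the standard normal coefficient of the symmetric tent on $I_j$ in the Lévy–Ciesielski expansion of $W$, and let $c_\delta>0$ be the area of this tent.

When $j$ is free, the minorant equals the minorant of the path with $I_j$ deleted. Fix all coordinates except $\mathcal N_j$. The values of $\mathcal N_j$ for which $j$ is free then form a possibly empty half-line $(z_j,\infty)$, on which the minorant does not change. Put

$$\chi_j=\{\mathcal N_j-E(\mathcal N\mid\mathcal N>z_j)\}\,1\{j\text{ is free}\},$$

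where the expectation is over an independent standard normal $\mathcal N$ with $z_j$ held fixed.

For $i\ne j$, the variable $\chi_i$ is determined by the minorant and the path on $I_i$. It therefore stays constant as $\mathcal N_j$ ranges over $(z_j,\infty)$. On that half-line $\mathcal A_\ell$ is affine in $\mathcal N_j$ with slope $c_\delta$, provided $I_j\subset[0,\ell]$. Integrating over $\mathcal N_j$ gives

$$E\chi_j=0,\qquad E\chi_i\chi_j=0,\qquad E\mathcal A_\ell\chi_j=c_\delta E\chi_0^2>0.$$

Bessel's inequality yields $\kappa_2\ge c_\delta^2E\chi_0^2/\delta>0$.

*Upper bound.* We have

$$\zeta_a(s)=\max_{x<s<x'}\Big[W(s)-W(x)-\frac{s-x}{x'-x}\{W(x')-W(x)\}-\frac a2(s-x)(x'-s)\Big].$$

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points are nondegenerate, has almost surely at most one maximizer [12, Lemma 2.6]. So for fixed $s$ the maximizing pair is unique, and $(x,x')$ is the excursion interval of $\zeta_a$ containing $s$.

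Take $a=1$. Approximation by maxima over finite sets, as in [17, Section 2.1], shows that the Malliavin derivative is that of the maximizing term:

$$\mathcal D_y\zeta_1(s)=1\{x<y<x'\}\Big(1\{y<s\}-\frac{s-x}{x'-x}\Big).$$

Its integral over $s\in(x,x')$ is $b(y)=(x+x')/2-y$, where $(x,x')$ is the excursion interval containing $y$. The process $b$ is stationary, and it has mean zero by time reversal. The two excursions that straddle $0$ and $\ell$ have lengths with bounded moments. Hence

$$E\|\mathcal D\mathcal A_\ell\|^2=\ell\,Eb(0)^2+O(1),\qquad\|E\mathcal D\mathcal A_\ell\|^2=O(1).$$

On each excursion, $b(y)^2$ and $(y-x)(x'-y)/2$ have the same integral $(x'-x)^3/12$. The second function equals $-\partial_a\zeta_a(y)$ at $a=1$. Stationarity and Lemma 3 therefore give

$$Eb(0)^2=-\frac d{da}\kappa_1a^{-1/3}\Big|_{a=1}=\frac{\kappa_1}3.$$

Let $v_j$ be the variance of the $j$th Wiener chaos component of $\mathcal A_\ell$. Then $\operatorname{Var}\mathcal A_\ell=\sum v_j$, $E\|\mathcal D\mathcal A_\ell\|^2=\sum jv_j$ and $\|E\mathcal D\mathcal A_\ell\|^2=v_1$. Thus

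$$2\operatorname{Var}\mathcal A_\ell\le v_1+\sum_j jv_j=\ell\kappa_1/3+O(1).$$

It follows that $\kappa_2\le\kappa_1/6$. ∎

### A.4. Expansion of the score

Assume (B1) and (B2). Put $L=n^{1/3}$ and construct the errors so that $\sum_{i\le j}\varepsilon_i=\sigma LW(j/L^2)$. For $t\in T^\circ$ put $a_t=m_t'/\sigma$ and

$$Q_n(t)=-\sigma\int_0^LH'(s/L)\,\zeta_{a_t(s/L)}(s)\,ds.$$

Let $\delta_n=0$ in the isotonic case and $\delta_n=\sqrt{n\log n/k}$ in the spline case. By (B2), $\delta_n=o(L)$.

**Lemma 5.** *Let $t$ range along a deterministic sequence converging to $t_*\in T^\circ$. Then*

$$S_n(t)=\tau_n\sqrt n\,N_n-n\tau_n^2\Sigma t+Q_n(t)+o_p(\nu_n)+O_p(\delta_n+\nu_n\tau_n|t|). \tag{A.8}$$

*Moreover $EQ_n(t)=L\nabla\Lambda(t)$, and*

$$L^{-1/2}\{Q_n(t)-EQ_n(t)\}\Rightarrow N\{0,\varrho\sigma^2M(t_*)\}. \tag{A.9}$$

*The left side of (A.9) changes by $o_p(1)$ if $t$ is replaced by another sequence with limit $t_*$.*

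*Proof.* Here $y_i=m_t(U_i)+\varepsilon_i-\tau_nV_i^Tt$. By (A.4) and $\sum V_iV_i^T=n\Sigma+O_p(\sqrt n)$, the first sum in (3) equals

$$\tau_n\sqrt n\,N_n-n\tau_n^2\Sigma t+o_p(\nu_n)+O_p(\nu_n\tau_n|t|).$$

By (A.5), replacing $R$ by $D$ in the second sum costs $O(\delta_n)$.

Write $\Gamma(L^2s)/(\sigma L)=\Phi_n(s)+g_n(s)$ for $0\le s\le L$, where $\Phi_n$ is the contribution of $m_t$. Thus $\Phi_n'(s)=Lm_t(U_{\lceil L^2s\rceil})/\sigma$. Consider an interval of length $\lambda\ge1$. By (A.2), the chord of $\Phi_n$ exceeds $\Phi_n$ at the midpoint by at least $c_0\lambda^2$. By (A.1), $g_n$ oscillates by at most $C\sqrt{\lambda\log n}$. As in Lemma 3, all linear pieces of the minorant therefore have length at most $w=\log n$, and the rescaled gap is at most $C\log n$.

Let $w\le s\le L-w$ and $|x-s|\le w$. By (A.2) and (B1),

$$\Phi_n'(x)-\Phi_n'(s)=a_t(s/L)(x-s)+O(\log^2n/L).$$

On the same window, up to an additive constant,

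$$g_n=W+O_p(\sqrt{\log n}/L+\tau_n\log n)$$

uniformly in $s$. The first error comes from interpolating $W$, and the second from the sums of the $V_i$. The Lipschitz property of the gap now gives, uniformly in $s$,

$$\frac{D(L^2s)}{\sigma L}=\zeta^w_{a_t(s/L)}(s)+O_p\Big(\frac{\log^3n}L+\tau_n\log n\Big). \tag{A.10}$$

Insert (A.10) in $\sum_j\{H(U_{j+1})-H(U_j)\}D_j$. The two end zones contribute $O_p(\log^2n)$. In the remaining terms,

$$H(U_{j+1})-H(U_j)=\{H'(j/n)+O(\sqrt{\log n/n})\}(U_{j+1}-U_j).$$

The uniform spacings are independent of $W$. They have mean $1/(n+1)$ and covariance matrix at most $n^{-2}I$. Replacing them by their means therefore costs $O_p(L/\sqrt n)$. The modulus of continuity of $W$ allows the resulting sum to be replaced by an integral, within the error in (A.10). Lemma 3 allows $\zeta^w$ to be replaced by $\zeta$. Altogether,

$$-\sum_j\{H(U_{j+1})-H(U_j)\}D_j=Q_n(t)+O_p(\log^3n+L\tau_n\log n).$$

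The remainder is $o_p(\nu_n)$, which proves (A.8).

The formula for $EQ_n$ follows from Lemma 3. The covariance bound and the continuity in $a$ from that lemma give, by dominated convergence,

$$L^{-1}\operatorname{Var}Q_n(t)\to\sigma^2\kappa_2\int_0^1H'H'^Ta_{t_*}^{-4/3}=\varrho\sigma^2M(t_*).$$

The same argument shows that $L^{-1}\operatorname{Var}\{Q_n(t)-Q_n(\tilde t)\}\to0$ if $\tilde t\to t_*$.

For normality, return to $\zeta^w$ and divide $[0,L]$ into blocks of length $L^{1/4}$ separated by intervals of length $2w$. The separating intervals contribute variance $O(L^{3/4}w^2)=o(L)$. The centered block integrals are independent, and their fourth moments sum to $O(L^{7/4})=o(L^2)$. Lyapunov's theorem proves (A.9). ∎

### A.5. Proof of Theorem 2 (spurious identification)

Let $f_n(t)=L^{-1}\{pl_n(\beta_0+t)-pl_n(\beta_0)\}$. Here $\nu_n=O(\sqrt L)$, so Lemma 5 gives $\nabla f_n(t)\to\nabla\Lambda_c(t)$ in probability for each $t\in T^\circ$. The derivative along the segment from $0$ to $t$ is monotone, so this convergence may be integrated. Hence $f_n(t)\to\Lambda_c(t)-\Lambda(0)$ in probability.

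If $t\notin T$, then $m_t$ decreases strictly on some interval. Thus $\|m_t-\theta\|\ge c_0\sqrt n$ for all $\theta\in K$. Put $e=\varepsilon-\tau_nVt$. Summation by parts gives $\langle e,m_t-\psi_0\rangle=O(\sqrt{n\log n})$. Together with (A.3) for $m=\psi_0$, this shows that $\langle e,m_t-\theta\rangle=o(\|m_t-\theta\|^2)$ uniformly over $K$. Therefore

$$-2pl_n(\beta_0+t)\ge\|e\|^2+c_0n=\|\varepsilon\|^2+c_0n+o_p(n).$$

The approximation bound in Lemma 2 gives $-2pl_n(\beta_0)\le\|\varepsilon\|^2+o_p(n)$. So $f_n(t)\to-\infty$ in probability.

Apply the concavity principle to the function that equals $\Lambda_c-\Lambda(0)$ on $T$ and $-\infty$ elsewhere. Every point of a likelihood region maximizes $f_n$ up to $O(1/L)$, so all three convergence statements follow. Since $0\in T^\circ$, we have $t(c)=0$ exactly when $\nabla\Lambda(0)=0$. ∎

### A.6. Proofs of Theorem 3 (limit distribution) and Corollary 1

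It suffices to consider subsequences along which $t_n$ and $n\tau_n^2/\nu_n^2$ converge. The matrices $A_n/\nu_n^2$ and $B_n/\nu_n^2$ then have positive definite limits, by (B1) and Lemma 4. The first-order condition

$$n\tau_n^2\Sigma t_n=L\nabla\Lambda(t_n) \tag{A.11}$$

shows that $\tau_n|t_n|\to0$. Define

$$\xi_n=\tau_n\sqrt n\,N_n+Q_n(t_n)-EQ_n(t_n).$$

The vector $Q_n$ depends only on $W$, so it is asymptotically independent of $N_n$. By (A.9), $B_n^{-1/2}\xi_n\Rightarrow N(0,\sigma^2I_d)$.

Since $\delta_n=o(\nu_n)$, Lemma 5, (A.11) and a Taylor expansion of $\nabla\Lambda$ give, for each fixed $x$,

$$\nu_n^{-1}S_n(t_n+x/\nu_n)=\nu_n^{-1}\xi_n-\nu_n^{-2}A_nx+o_p(1).$$

Integrating along segments and applying the concavity principle proves (4) and the expansion of $\hat\beta_n$. If $\tau_n=0$, then $B_n=\varrho A_n$ and $\mathrm{lrt}_n(\beta^*)=\sigma^{-2}\xi_n^TA_n^{-1}\xi_n+o_p(1)$. This completes the proof of Theorem 3.

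For Corollary 1(a), suppose first that $n\tau_n^2/L\to\infty$. By (A.8), $S_n(t)/(n\tau_n^2)\to-\Sigma t$ on $T^\circ$, and concavity gives consistency. Otherwise, pass to a subsequence with $n\tau_n^2/L\to c<\infty$. As in A.5, $f_n\to\Lambda_c-\Lambda(0)$ uniformly near zero. The limit has gradient $g\ne0$ at zero, so with probability tending to one all maximizers avoid a fixed neighborhood of zero.

For (b), pass to a subsequence with $n^{1/3}\tau_n^2\to\gamma\in[0,\infty]$. If $\gamma>0$, then $t_n\to0$ and $\delta_n=o(L)=o(\nu_n)$, so Theorem 3 applies. By (A.11),

$$\tau_n\sqrt n\,t_n\to\gamma^{-1/2}\Sigma^{-1}g,$$

with limit zero if $\gamma=\infty$. Evaluating (4) at $x=-t_n$ gives the stated central or noncentral limit.

If $\gamma=0$, choose $x_n\downarrow0$ with $Lx_n\to\infty$ and $n\tau_n^2x_n=o(L)$. This is possible because $n\tau_n^2=o(L^2)$. Concavity and (A.8) give

$$pl_n(\beta_0+x_ng)-pl_n(\beta_0)\ge x_ng^TS_n(x_ng)=Lx_n\{|g|^2+o_p(1)\}\to\infty.\qquad∎$$

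### A.7. Proof of Proposition 1

Let $\mathcal K\supset K$ be the cone of vectors that are nondecreasing within each block. The vector $w_\pm$ is the projection of $\pm X$ on the polar cone of $\mathcal K$. Hence

$$\langle w_\pm,\psi_0\rangle\le0,\qquad\langle w_\pm,X\rangle=\pm\|w_\pm\|^2.$$

An endpoint can therefore fall on the wrong side of $\beta_0$ only if $\langle w_\pm,\varepsilon\rangle>z\sigma\|w_\pm\|$. Given the design, each of these two events has probability at most $\alpha/2$.

Let $P$ denote averaging within blocks. By the Lipschitz conditions and (A.2), both $\|h-Ph\|$ and $\|\psi_0-P\psi_0\|$ tend to zero. Projection on the polar cone is nonexpansive and is unchanged by adding block constants. By (A.6), the projections of $\pm V$ on $\mathcal K$ have norm $O(n^{3/8}\log n)$. It follows that

$$\|w_\pm\mp\tau_nV\|=o_p(\tau_n\sqrt n),\qquad\langle w_\pm,\psi_0\rangle=\langle w_\pm,\psi_0-P\psi_0\rangle=o_p(\|w_\pm\|).$$

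Since $\varepsilon$ is independent of the design, substitution in $\mathcal I_n$ gives the stated endpoints. ∎

## References

[1] D.W.K. Andrews, Testing when a parameter is on the boundary of the maintained hypothesis, Econometrica 69 (2001) 683–734.

[2] T.B. Armstrong, M. Kolesár, Optimal inference in a class of regression models, Econometrica 86 (2018) 655–683.

[3] Y. Baraud, S. Huet, B. Laurent, Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function, Ann. Statist. 33 (2005) 214–257.

[4] B.K. Beare, Z. Fang, Weak convergence of the least concave majorant of estimators for a concave distribution function, Electron. J. Stat. 11 (2017) 3841–3870.

[5] X. Chen, T.M. Christensen, E. Tamer, Monte Carlo confidence sets for identified sets, Econometrica 86 (2018) 1965–2018.

[6] G. Cheng, Semiparametric additive isotonic regression, J. Statist. Plann. Inference 139 (2009) 1980–1991.

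[7] C. Durot, A.-S. Tocquet, On the distance between the empirical process and its concave majorant in a monotone regression framework, Ann. Inst. H. Poincaré Probab. Statist. 39 (2003) 217–240.

[8] P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, Probab. Theory Related Fields 81 (1989) 79–109.

[9] R. Hore, J.A. Soloff, R.F. Barber, R.J. Samworth, Testing conditional independence under isotonicity, arXiv:2501.06133.

[10] J. Huang, A note on estimating a partly linear model under monotonicity constraints, J. Statist. Plann. Inference 107 (2002) 343–351.

[11] H. Jankowski, Convergence of linear functionals of the Grenander estimator under misspecification, Ann. Statist. 42 (2014) 625–653.

[12] J. Kim, D. Pollard, Cube root asymptotics, Ann. Statist. 18 (1990) 191–219.

[13] V.N. Kulikov, H.P. Lopuhaä, Distribution of global measures of deviation between the empirical distribution function and its concave majorant, J. Theoret. Probab. 21 (2008) 356–377.

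[14] J. Lang, Y. Liu, J. Qin, Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions, arXiv:2407.06532.

[15] M. Lu, Spline-based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints, J. Multivariate Anal. 101 (2010) 2528–2542.

[16] S.A. Murphy, A.W. van der Vaart, On profile likelihood, J. Amer. Statist. Assoc. 95 (2000) 449–465.

[17] D. Nualart, The Malliavin Calculus and Related Topics, second ed., Springer, 2006.

[18] T.O. Ramsay, R.T. Burnett, D. Krewski, The effect of concurvity in generalized additive models linking mortality to ambient particulate matter, Epidemiology 14 (2003) 18–23.

[19] J. Rice, Convergence rates for partially splined models, Statist. Probab. Lett. 4 (1986) 203–208.

[20] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

[21] S.G. Self, K.-Y. Liang, Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions, J. Amer. Statist. Assoc. 82 (1987) 605–610.
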